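# A Square-Root Law for Perturbation Bounds on Strongly Regular Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a square system $A_cx=b_c$ whose data are perturbed componentwise by at most $\Delta$ and $\delta$, and suppose that $|A_c^{-1}|\Delta$ has scaled maximum norm at most $\rho<1$. The classical error bounds can exceed the true worst-case error by a factor of order $1/(1-\rho)$. We prove that a bound computable in polynomial time exceeds it, in the same norm, by a factor of at most $14/\sqrt{1-\rho}$, whatever the dimension. We also prove that, for each fixed $\rho$ close to 1, the factor $1/(80\sqrt{1-\rho})$ cannot be achieved in polynomial time unless P = NP. Thus, if P ≠ NP, the best normwise factor attainable in polynomial time has exact order $(1-\rho)^{-1/2}$ as $\rho\to1$.

**Keywords:** Linear interval equations, strong regularity, overestimation, semidefinite programming, NP-hardness.

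---

Rohn's perturbation theorem [1] encloses the solutions of a perturbed system whenever $\varrho(|A_c^{-1}|\Delta)<1$, and its bounds can be made exact when $A_c=I$. We ask how close to exact an efficiently computable bound can be for a general $A_c$. The theorem below answers this up to an absolute constant, in the normwise sense. It also shows that no choice of the free matrices in [1] reaches the optimal order.

Notation: absolute values and inequalities apply entrywise, $\varrho$ is the spectral radius, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean norm. For $v>0$ we put $\|x\|_v=\max_i|x_i|/v_i$. The data are a nonsingular $n\times n$ matrix $A_c$, a vector $b_c$, and radii $\Delta\ge0$, $\delta\ge0$. We write

$$B=A_c^{-1},\qquad c=Bb_c,\qquad G=|B|\Delta,\qquad M=(I-G)^{-1},$$

$$\Sigma=\{x:\ Ax=b\text{ for some }A,b\text{ with }|A-A_c|\le\Delta,\ |b-b_c|\le\delta\},\qquad d_i=\max_{x\in\Sigma}|x_i-c_i|.$$

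An *error bound* is a vector $\hat d\ge d$. It has *overestimation at most* $\kappa$ in $\|\cdot\|_v$ if $\|\hat d\|_v\le\kappa\|d\|_v$. The $i$th side of the interval hull of $\Sigma$ has length between $d_i$ and $2d_i$, so comparing widths instead changes $\kappa$ by a factor of at most 2.

**Theorem.** *Let $\varrho(G)<1$. Let $K$ be the set of symmetric positive semidefinite matrices $X=(X_{jl})_{j,l=0}^n$ with $X_{00}=1$ and*

$$a_k^TXa_k\le\Big(\delta_k+\sum_{j=1}^n\Delta_{kj}\sqrt{X_{jj}}\Big)^2\qquad(k=1,\dots,n),\tag{1}$$

*where $a_k=(-(b_c)_k,(A_c)_{k1},\dots,(A_c)_{kn})^T$. Put $\underline x_i=\min_{X\in K}X_{0i}$ and $\overline x_i=\max_{X\in K}X_{0i}$.*

*(i) The set $K$ is compact and convex, and $\underline x\le x\le\overline x$ for each $x\in\Sigma$. For each $v>0$ with $Gv\le v$ and each $i$,*

$$\max\{\overline x_i-c_i,\ c_i-\underline x_i\}\le13.6\,\Big(v_i\sum_{j=1}^nM_{ij}\,d_j^2/v_j\Big)^{1/2}.\tag{2}$$

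*(ii) Given rational data and rational $v>0$, $\rho<1$ with $Gv\le\rho v$, an error bound with overestimation at most $14/\sqrt{1-\rho}$ in $\|\cdot\|_v$ can be computed in time polynomial in the length of the input.*

*(iii) Fix $\rho$ with $1-80^{-2}\le\rho<1$. Unless P = NP, no polynomial-time algorithm computes, for all rational data with $Ge\le\rho e$, an error bound with overestimation at most $1/(80\sqrt{1-\rho})$ in $\|\cdot\|_e$. This holds even if $A_c$ is unit lower triangular and $b_c=0$.*

*(iv) For each $\rho\in(0,1)$ there are data with $n=2$ and $Ge=\rho e$ for which the bounds of [1] overestimate in $\|\cdot\|_e$ by a factor of at least $1/(2(1-\rho))$, for every admissible choice of the two free matrices.*

**Proof.** Parts 1)–4) prove (i), part 5) proves (ii), parts 6)–8) prove (iii), and part 9) proves (iv).

**1)** We begin with the elementary properties of $\Sigma$ and $K$. If $|A-A_c|\le\Delta$, then $A=A_c(I-B(A_c-A))$ and $|B(A_c-A)|\le G$. Hence $A$ is nonsingular and $|A^{-1}|\le M|B|$. So $\Sigma$ is a continuous image of a box, and is compact and connected. By the Oettli–Prager theorem [2],

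$$x\in\Sigma\iff|A_cx-b_c|\le\Delta|x|+\delta.\tag{3}$$

Thus $x\in\Sigma$ implies $\binom1x\binom1x^T\in K$, which gives $\underline x\le x\le\overline x$.

The right-hand side of (1) is a nonnegative combination of the concave functions $\sqrt{X_{jj}X_{ll}}$, $0\le j,l\le n$. Hence $K$ is convex.

The elements of $K$ are exactly the Gram matrices of vectors $\xi_0,\dots,\xi_n$ in a Euclidean space such that $\|\xi_0\|=1$ and

$$\|w_k\|\le(\Delta u+\delta)_k,\qquad\text{where}\quad w_k=\sum_{j=1}^n(A_c)_{kj}\xi_j-(b_c)_k\xi_0,\quad u_j=\|\xi_j\|.$$

Call such a family a *vector solution*. It satisfies

$$\xi_j=c_j\xi_0+\sum_kB_{jk}w_k.\tag{4}$$

Therefore $u\le|c|+Gu+|B|\delta$, so $u\le M(|c|+|B|\delta)$ and $K$ is compact.

**2)** Next we express the lengths $u_j$ of a vector solution through points of $\Sigma$. Put $N_j=\max_{x\in\Sigma}|x_j|$.

Write $\xi_j=u_j\zeta_j$ with unit vectors $\zeta_j$, and let $\zeta_0=\xi_0$. Write $w_k=(\Delta u+\delta)_k\eta_k'$ with $\|\eta_k'\|\le1$. Add to each $\eta_k'$ a multiple of a new vector, orthogonal to all the previous ones, to obtain a unit vector $\eta_k$. Put

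$$t_{jk}=\langle\zeta_j,\eta_k\rangle,\qquad C_{jk}=B_{jk}t_{jk},\qquad r_j=(C\delta)_j+c_j\langle\zeta_j,\zeta_0\rangle.$$

The inner product of (4) with $\zeta_j$ gives

$$(I-C\Delta)u=r.\tag{5}$$

Since $|C|\Delta\le G$, the matrix $L=(I-|C|\Delta)^{-1}$ exists, and $|(I-C\Delta)^{-1}|\le L\le M$.

For odd $m$, let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors. Define random signs

$$z_j=\prod_{p=1}^m\operatorname{sgn}\langle\gamma_p,\zeta_j\rangle\quad(0\le j\le n),\qquad y_k=\prod_{p=1}^m\operatorname{sgn}\langle\gamma_p,\eta_k\rangle\quad(1\le k\le n),$$

and let $E_m$ denote expectation. By the arcsine formula (see [3]), $E_m(z_jy_k)=(\frac2\pi\arcsin t_{jk})^m$, and likewise for $z_jz_0$. Let $\lambda_m=(-1)^{(m-1)/2}(\pi/2)^m/m!$. Summing the sine series over odd $m$, we get

$$\sum_m\lambda_mE_m(z_jy_k)=t_{jk},\qquad\sum_m\lambda_mE_m(z_jz_0)=\langle\zeta_j,\zeta_0\rangle.\tag{6}$$

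Let $Y=\operatorname{diag}(y_1,\dots,y_n)$ and $Z=\operatorname{diag}(z_1,\dots,z_n)$, and put

$$C'=ZBY,\qquad r'=C'\delta+z_0Zc,\qquad u'=(I-C'\Delta)^{-1}r'.$$

The vector $x=z_0Zu'$ solves $(A_c-Y\Delta Z)x=b_c+z_0Y\delta$. Hence $x\in\Sigma$ and $|u'|\le N$.

By (6), $r=\sum_m\lambda_mE_mr'$. Also $r'=(I-C\Delta)u'+(C-C')\Delta u'$. Substituting in (5) yields

$$u=\sum_m\lambda_mE_m\big[u'+(I-C\Delta)^{-1}(C-C')\Delta u'\big].$$

Consequently

$$u\le\sum_m|\lambda_m|\,\big(N+L\,(E_m|C-C'|)\,\Delta N\big).\tag{7}$$

**3)** Fix $v>0$ with $Gv\le v$. For $w\ge0$ put $\Phi_i(w)=(v_i\sum_jM_{ij}w_j^2/v_j)^{1/2}$. We show that each vector solution satisfies

$$\|\xi_i\|\le6.3\,\Phi_i(N).\tag{8}$$

Let $\varepsilon_{jk}=1-|t_{jk}|$. Fix $j,k$ and write $|t_{jk}|=\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. The product $z_jy_k$ differs from $\operatorname{sgn}t_{jk}$ (where $\operatorname{sgn}0=1$) with probability

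$$P=\tfrac12\big(1-(1-2\vartheta/\pi)^m\big)\le m\vartheta/\pi.$$

Since $\vartheta\cos\vartheta\le\sin\vartheta\le\sqrt{2\varepsilon_{jk}}$, we obtain

$$E_m|t_{jk}-z_jy_k|=\varepsilon_{jk}+2P\cos\vartheta\le(1+2\sqrt2\,m/\pi)\sqrt{\varepsilon_{jk}}.$$

The two series that occur in (7) are

$$\sum_m|\lambda_m|=\sinh\tfrac\pi2<2.31,\qquad\sum_m|\lambda_m|(1+2\sqrt2\,m/\pi)=\sinh\tfrac\pi2+\sqrt2\cosh\tfrac\pi2<5.85.$$

With $F_{jkl}=L_{ij}|B_{jk}|\Delta_{kl}$, inequality (7) therefore gives

$$u_i\le2.31\,N_i+5.85\sum_{j,k,l}F_{jkl}\sqrt{\varepsilon_{jk}}\,N_l.$$

The square root in the theorem comes from the fact that the total weight of the $\varepsilon_{jk}$ is bounded independently of $M$:

$$\sum_{j,k,l}F_{jkl}\,\varepsilon_{jk}v_l=\big(L(G-|C|\Delta)v\big)_i\le\big(L(I-|C|\Delta)v\big)_i=v_i.$$

Put $\tilde N_l=N_l^2/v_l$. Then $\sum F_{jkl}\tilde N_l=(LG\tilde N)_i\le(MG\tilde N)_i$. Two applications of the Cauchy–Schwarz inequality, together with $I+MG=M$, give

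$$u_i\le2.31\big(v_i\tilde N_i\big)^{1/2}+5.85\big(v_i(MG\tilde N)_i\big)^{1/2}\le\sqrt{2.31^2+5.85^2}\,\big(v_i(M\tilde N)_i\big)^{1/2}.$$

This proves (8).

**4)** Inequality (8) involves the size of the solutions, which may be far larger than their spread. To pass to $d$, we move the solution set close to the origin.

Take any vector $g>d$. Let $c_j'$ be the point of $[-g_j,g_j]$ nearest to $c_j$, and put

$$b_c'=A_cc',\qquad\delta'=\delta+\Delta|c-c'|.$$

Let $\Sigma'$ be the solution set for the data $A_c,b_c',\Delta,\delta'$. If $|s|\le g$, then $|c+s|=|c'+s|+|c-c'|$. Hence, by (3),

$$c'+s\in\Sigma'\iff c+s\in\Sigma\qquad\text{whenever }|s|\le g.$$

So within $\Sigma'$ the closed condition $|x-c'|\le d$ is equivalent to the open condition $|x-c'|<g$. The set $\Sigma'$ is connected and contains $c'$, so all its points satisfy $|x-c'|\le d$. In particular, $|x|\le g+d$ on $\Sigma'$.

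Given a vector solution for the original data, put $\xi_j'=\xi_j-(c_j-c_j')\xi_0$. Its residuals for the new data are the same vectors $w_k$, and $\|\xi_j\|\le\|\xi_j'\|+|c_j-c_j'|$. Thus $\xi_0,\xi_1',\dots,\xi_n'$ is a vector solution for the new data. Applying (8) to it, we get

$$|X_{0i}-c_i|\le\|\xi_i-c_i\xi_0\|=\|\xi_i'-c_i'\xi_0\|\le6.3\,\Phi_i(g+d)+g_i.$$

Let $g\to d$. Since $M\ge I$, we have $d_i\le\Phi_i(d)$, and (2) follows.

**5)** We turn to (ii). If $Gv\le\rho v$, then $Mv\le v/(1-\rho)$. So the right-hand side of (2) is at most

$$13.6\,v_i\|d\|_v/\sqrt{1-\rho}.\tag{9}$$

It remains to compute the bounds accurately enough.

If $\delta+\Delta|c|=0$, then $\Sigma=\{c\}$ and we output $0$. Otherwise solve $Ax=b$ for $A=A_c-\Delta\operatorname{diag}(\operatorname{sgn}c)$ and $b=b_c+\delta$. Since $A(x-c)=\delta+\Delta|c|$, the number $\ell=\|x-c\|_v$ satisfies $0<\ell\le\|d\|_v$.

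Replace $\delta$ by $\delta+\tau e$, where $\tau\|M|B|e\|_v=\ell/100$. This enlarges $\Sigma$. Since $|A^{-1}|\le M|B|$, it increases $\|d\|_v$ by at most one percent.

Regard the new $K$ as a subset of the space of entries other than $X_{00}$. Choose a rational $\sigma>0$ of polynomial size with $\sigma\|a_k\|^2\le\tau^2/2$ for all $k$. The matrix

$$X^0=\binom1c\binom1c^T+\sigma\operatorname{diag}(0,1,\dots,1)$$

is positive definite and satisfies (1) with slack at least $\tau^2/2$. Hence $K$ contains a ball about $X^0$, and by 1) it lies in another one. Both radii can be taken rational of polynomial size.

Weak membership in $K$ is decidable in polynomial time: test semidefiniteness exactly and evaluate (1) approximately. A small violation of (1) is removed by a small step toward $X^0$. By [4, Section 4.3], a linear function can be optimized over such a convex body to accuracy $2^{-p}$ in time polynomial in $p$ and the input length.

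Compute the left-hand side of (2) from above, with error at most $\ell v_i/100$, and call the result $\hat d_i$. Then $\hat d$ is an error bound for the original data. By (9), its overestimation is at most

$$13.6\cdot1.01/\sqrt{1-\rho}+0.01\le14/\sqrt{1-\rho}.$$

**6)** For (iii) we need an inequality on the cube $\Omega=\{-1,1\}^r$. Let $q\ge2$ be an integer and $\varepsilon=q^{-2}$. Let $\omega$ be uniform in $\Omega$, and let $\omega'$ arise from $\omega$ by reversing each coordinate independently with probability $\varepsilon$.

Let $\chi:\Omega\to\{-1,1\}$, and let $p(\omega)=\sum_ap_a\omega_a$ with $\sum_ap_a^2\le1$ and $\max_a|p_a|\le1/q$. We claim that

$$E[\chi(\omega)p(\omega)]\le3q\Pr[\chi(\omega)\ne\chi(\omega')]+1/(4q).\tag{10}$$

Put $\varphi_a=p_a/(2q)$, so that $|\varphi_a|\le\varepsilon/2$. Choose $\psi_a\in[-\pi/2,\pi/2]$ with $\varepsilon\sin\psi_a=(1-\varepsilon)\sin\varphi_a$, and let $\beta_a=\varphi_a+\psi_a$. Then

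$$1-\varepsilon+\varepsilon\exp(\pm\mathrm i\beta_a)=\alpha_a\exp(\pm\mathrm i\varphi_a),\qquad\alpha_a=(1-\varepsilon)\cos\varphi_a+\varepsilon\cos\psi_a.$$

Both cosines are at least their squares, so

$$\alpha_a\ge1-(1-\varepsilon)\sin^2\varphi_a-\varepsilon\sin^2\psi_a=1-\frac{1-\varepsilon}{\varepsilon}\sin^2\varphi_a\ge1-p_a^2/4.$$

Hence $\alpha:=\prod_a\alpha_a\ge3/4$.

Let $S(\omega,\omega')=\sin\big(\sum_a\beta_a(\omega_a-\omega_a')/2\big)$. By independence of the reversals,

$$E[S\mid\omega]=\operatorname{Im}\prod_a\big(1-\varepsilon+\varepsilon\exp(\mathrm i\beta_a\omega_a)\big)=\alpha\sin\big(p(\omega)/(2q)\big).$$

The pair $(\omega,\omega')$ is exchangeable and $S$ is antisymmetric. Therefore

$$\alpha\,E\big[\chi(\omega)\sin(p(\omega)/(2q))\big]=\tfrac12E\big[(\chi(\omega)-\chi(\omega'))S\big]\le\Pr[\chi(\omega)\ne\chi(\omega')].$$

Finally, $|t-\sin t|\le t^2/2$ for real $t$, and $Ep^2\le1$. This gives (10), even with $8q/3$ in place of $3q$.

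**7)** Now we describe the reduction. A *unique game* with $r$ labels consists of disjoint finite sets $U,V$ and a rational probability distribution on triples $(\mu,\nu,\pi)$. Here $\mu\in U$, $\nu\in V$, and $\pi$ is a permutation of $\{1,\dots,r\}$. We may assume that each $\nu$ occurs with positive probability. The *value* of the game is the maximum of $\Pr[l(\mu)=\pi(l(\nu))]$ over all labelings $l:U\cup V\to\{1,\dots,r\}$.

We use the following consequence of the 2-to-2 Games Theorem ([5]; see also [6], where it is stated with $1/2-\eta$ in place of $1/3$).

> For each $\eta>0$ there is an $r$ such that it is NP-hard to distinguish unique games with $r$ labels and value at least $1/3$ from those with value at most $\eta$.

Take $q=\lfloor(1-\rho)^{-1/2}\rfloor\ge80$, $\varepsilon=q^{-2}$ and $\eta=q^{-3}$. Then $r$ is a constant. Below, the triple $(\mu,\nu,\pi)$ is drawn from the game, and the pair $(\omega,\omega')$ is drawn independently as in 6).

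For a function $g$ on $\Omega$ and $J\subseteq\{1,\dots,r\}$, write $\omega_J=\prod_{a\in J}\omega_a$ and $\hat g(J)=E[g(\omega)\omega_J]$. We abbreviate $\hat g(\{a\})$ to $\hat g(a)$.

The unknowns of our system are $\theta_\mu(\omega)$, $y_\nu(\omega)$ and $z_\nu(\omega,\omega')$, for all $\mu\in U$, $\nu\in V$ and $\omega,\omega'\in\Omega$. Define $\omega^\pi$ by $(\omega^\pi)_{\pi(a)}=\omega_a$. We use the following rational linear forms in $\theta$:

$$g_\nu(\omega)=E[\theta_\mu(\omega^\pi)\mid\nu,\omega],\qquad f_\nu(\omega)=\sum_{J\ne\emptyset}q^{1-|J|}\hat g_\nu(J)\,\omega_J.$$

Consider the conditions

$$|\theta_\mu(\omega)|\le1,\qquad|y_\nu(\omega)|\le(1-\varepsilon)E|z|,\qquad z_\nu(\omega,\omega')=\tfrac12\big(y_\nu(\omega)+y_\nu(\omega')\big)+f_\nu(\omega),\tag{11}$$

where $E|z|$ is the expectation of $|z_\nu(\omega,\omega')|$ over $\nu,\omega,\omega'$.

There is one condition per unknown. By (3), they describe $\Sigma$ for data of polynomial size with $b_c=0$. If the unknowns are ordered as $\theta,y,z$, then $A_c$ is unit lower triangular.

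The vector $\Delta e$ equals $1-\varepsilon$ in the $y$-rows and $0$ elsewhere. The $y$-columns of $B$ are nonnegative. Their sum equals $0$ in the $\theta$-rows and $1$ in all the other rows. Hence $Ge\le(1-\varepsilon)e\le\rho e$, as required.

**8)** We show that $\|d\|_e\ge q^2/8$ if the value is at least $1/3$, and that $\|d\|_e\le9q$ if the value is at most $q^{-3}$.

Suppose first that a labeling $l$ has success probability at least $1/3$. Put

$$\theta_\mu(\omega)=\omega_{l(\mu)},\qquad y_\nu(\omega)=(q^2/8)\,\omega_{l(\nu)},$$

and define $z$ by (11). Each $g_\nu$ is a linear form in $\omega$, so $f_\nu=g_\nu$ and $E[\omega_{l(\nu)}f_\nu(\omega)]\ge1/3$. Hence

$$E|z|\ge E[\omega_{l(\nu)}z_\nu(\omega,\omega')]\ge(1-\varepsilon)q^2/8+1/3.$$

It follows that $(1-\varepsilon)E|z|\ge q^2/8-1/4+(1-\varepsilon)/3\ge q^2/8$. So (11) holds, and $\|d\|_e\ge q^2/8$.

Suppose now that the value is at most $q^{-3}$, and take any solution of (11). Then $|g_\nu|\le1$, and

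$$f_\nu(\omega)=q\Big(2^{-r}\sum_{\sigma\in\Omega}g_\nu(\sigma)\prod_a(1+\omega_a\sigma_a/q)-\hat g_\nu(\emptyset)\Big).$$

Both terms in the parentheses are averages of values of $g_\nu$, so $|f_\nu|\le2q$. By Parseval's identity, $\sum_a\hat g_\nu(a)^2\le1$, and $f_\nu$ differs from $\sum_a\hat g_\nu(a)\omega_a$ by a function of $L^2$-norm at most $1/q$.

Label each $\nu$ by an index $a_\nu$ maximizing $|\hat g_\nu(a)|$. Label each $\mu$ at random, choosing $a$ with probability at least $\hat\theta_\mu(a)^2$; Parseval's identity makes this possible. Since $\hat g_\nu(a)=E[\hat\theta_\mu(\pi(a))\mid\nu]$, we get

$$q^{-3}\ge E\,\hat\theta_\mu(\pi(a_\nu))^2\ge E\max_a\hat g_\nu(a)^2.$$

Thus $\max_a|\hat g_\nu(a)|>1/q$ with probability at most $1/q$.

Let $\chi_\nu:\Omega\to\{-1,1\}$ be arbitrary functions, and put $\kappa=\Pr[\chi_\nu(\omega)\ne\chi_\nu(\omega')]$. Estimate the linear part of $f_\nu$ by (10) when $\max_a|\hat g_\nu(a)|\le1/q$, and by the Cauchy–Schwarz inequality otherwise. This gives

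$$E[\chi_\nu(\omega)f_\nu(\omega)]\le3q\kappa+\frac1{4q}+\frac1q+\frac1q\le3q\kappa+3q\varepsilon.\tag{12}$$

Put $s=(1-\varepsilon)E|z|$. We claim that $s\le7q$, and may assume $s\ge2q$. For fixed $\theta$, the quantity $E|z|$ is a convex function of $y$ on the box $|y|\le se$. Hence there are sign functions $\chi_\nu$ with

$$E|z|\le E\,\big|\tfrac s2\big(\chi_\nu(\omega)+\chi_\nu(\omega')\big)+f_\nu(\omega)\big|.$$

If the two signs agree, the absolute value equals $s+\chi_\nu(\omega)f_\nu(\omega)$. If they differ, it equals $|f_\nu(\omega)|\le4q+\chi_\nu(\omega)f_\nu(\omega)$. Using (12), we find

$$s(1+\varepsilon)\le E|z|\le s(1-\kappa)+7q\kappa+3q\varepsilon.$$

So $s(\varepsilon+\kappa)\le7q(\varepsilon+\kappa)$, which proves the claim. By (11), all unknowns are then bounded by $9q$, and $\|d\|_e\le9q$.

Finally, $q>0.9(1-\rho)^{-1/2}$, so $1/(80\sqrt{1-\rho})<q/72$. An algorithm as in (iii) would return $\|\hat d\|_e\ge q^2/8$ in the first case and $\|\hat d\|_e<q^2/8$ in the second. It would therefore solve the NP-hard problem of 7).

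**9)** To prove (iv), take

$$A_c=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\Delta=\tfrac\rho2ee^T,\qquad b_c=0,\qquad\delta=e.$$

Then $Ge=\rho e$. By (3), each $x\in\Sigma$ satisfies

$$|x_1|+|x_2|=\max|x_1\pm x_2|\le\tfrac\rho2(|x_1|+|x_2|)+1,$$

so $d\le2e$.

The theorem of [1] uses matrices $R$ and $\tilde M\ge0$ with $H:=\tilde M-\tilde M\tilde G-I\ge0$, where $\tilde G=|I-RA_c|+|R|\Delta$. For our data its bound is

$$|x_i|\le(\tilde M|R|e)_i/\alpha_i,\qquad\alpha_i=1+(|r_i|-r_i)\tilde M_{ii}+H_{ii},\qquad r_i=(I-RA_c)_{ii}.$$

The entries of $A_c$ are $\pm1$, so $e-r\le|R|e$. Also $\tilde Ge\ge|r|+\rho|R|e$. Together these give

$$(1-\rho)|R|e\ge(I-\tilde G)e+(|r|-r).$$

Multiply by the $i$th row of $\tilde M$ and use $\tilde M(I-\tilde G)=I+H$. We obtain $(1-\rho)(\tilde M|R|e)_i\ge\alpha_i$. So the bound is at least $1/(1-\rho)$ in each component, for every admissible $R$ and $\tilde M$. □

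The assumption $\varrho(G)<1$ is equivalent to the existence of the matrices required in [1] (see [7]). Any $\rho\in(\varrho(G),1)$ can be used in (ii), with $v=(\rho I-G)^{-1}e$. The guarantee in (ii) is normwise and refers to the chosen $v$; for individual components we claim only (2). We have not tried to optimize the constants.

The best earlier guarantee for this class known to us is the factor $(1+\rho)/(1-\rho)$ for preconditioned enclosures, due to Neumaier [8, Chapter 4]. It holds in particular for the Bauer–Skeel bound $M|B|(\delta+\Delta|c|)$. By (4), the bounds $\underline x,\overline x$ are never worse than that bound. Intersecting them with those of [1] also retains Hansen's optimality result [9] for $A_c=I$. The price of the improvement is $2n$ convex programs in place of two matrix inversions. On the negative side, Rohn and Kreinovich [10] proved that computing the exact hull is NP-hard under strong regularity, and Kreinovich and Lakeyev [11] proved NP-hardness of enclosures with bounded overestimation. Neither result identifies the attainable factor as a function of $\rho$.

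Semidefinite relaxations of uncertain linear equations are not new. The set $K$ is a relaxation of the S-procedure type used by Calafiore and El Ghaoui [12]; what we add is the estimate (2) and its optimality. Random hyperplanes, and their square-root loss for nearly parallel vectors, come from Goemans and Williamson [3]. Inverting the arcsine by the sine series is Krivine's idea [13]. The encoding of labels by functions on the cube, the noise test and the Fourier decoding follow Khot, Kindler, Mossel and O'Donnell [14]. Damping the higher Fourier levels is a standard way to approximate the linear part of a function by a bounded one. Bhangale and Khot [6] earlier used unique games of value near $1/2$ to obtain NP-hardness results. Part (iii) does not use the Unique Games Conjecture.

## References

1. Rohn, J.: A perturbation theorem for linear equations. Technical report V-1103, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague, 2011.
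2. Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. **6** (1964), 405–409.
3. Goemans, M. X., Williamson, D. P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42** (1995), 1115–1145.
4. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin, 1988.
5. Khot, S., Minzer, D., Safra, M.: Pseudorandom sets in Grassmann graph have near-perfect expansion. Ann. of Math. **198** (2023), 1–92.
6. Bhangale, A., Khot, S.: UG-hardness to NP-hardness by losing half. Theory of Computing **18** (2022), article 5, 1–28.
7. Rex, G., Rohn, J.: A note on checking regularity of interval matrices. Linear and Multilinear Algebra **39** (1995), 259–262.
8. Neumaier, A.: Interval Methods for Systems of Equations. Cambridge University Press, Cambridge, 1990.
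9. Hansen, E. R.: Bounding the solution of interval linear equations. SIAM J. Numer. Anal. **29** (1992), 1493–1503.
10. Rohn, J., Kreinovich, V.: Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard. SIAM J. Matrix Anal. Appl. **16** (1995), 415–420.
11. Kreinovich, V., Lakeyev, A. V.: Linear interval equations: Computing enclosures with bounded relative or absolute overestimation is NP-hard. Reliable Computing **2** (1996), 341–350.
12. Calafiore, G., El Ghaoui, L.: Ellipsoidal bounds for uncertain linear equations and dynamical systems. Automatica **40** (2004), 773–787.
13. Krivine, J.-L.: Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math. **31** (1979), 16–30.
14. Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. **37** (2007), 319–357.
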